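\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{On the existence of equilibria in games with forbidden action
profiles and biconvex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which shared constraints, convex for each player separately,
guarantee an equilibrium for all continuous payoffs that are quasi-concave
in the player's own strategy. Neither joint convexity nor lower
semicontinuity is assumed. First, we give the complete answer for the mixed
strategies of finitely many players with finitely many actions, when some
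action profiles are forbidden. An equilibrium always exists if and only if
some connected component of the set of admissible profiles is tree-like, a
combinatorial condition that can be tested in polynomial time. For two
players, the same condition is exact for bimatrix games. Second, we consider
general compact biconvex constraints. An equilibrium always exists if one of
the two players has a one-dimensional strategy set. In general, no algorithm
decides whether a given biconvex constraint guarantees an equilibrium, even
if it consists only of linear equations and complementarity conditions.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In an abstract economy, the strategies available to an agent depend on the
choices of the others. Two classical theorems provide an equilibrium. Debreu
\cite{deb} needs continuous constraint correspondences, and Rosen \cite{ros}
needs a shared constraint which is jointly convex.

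Patriche \cite{pat} studies how far such assumptions can be relaxed. In
\cite[Section 3]{pat} the constraints need only be upper semicontinuous, at
the price of an openness hypothesis which ties them to the preferences. In
\cite[Section 5.1]{pat} continuity is traded for generalized convexity, and
an equilibrium problem is posed on the biconvex hull, in the sense of Aumann
and Hart \cite{aum}, of a finite set. Brouwer's theorem is applied there to
the hull as it would be to a simplex, but such a hull can be a circle
(Example \ref{ex:two} below). This raises the question treated here:
\emph{on which biconvex sets, and in particular on which hulls of finite
sets, does every game have an equilibrium?}

The closest results known to us are sufficient conditions and
counterexamples. Bueno, Calder\'on and Cotrina \cite{bue} extend Rosen's
theorem to quasi-concave payoffs and keep joint convexity. Jordan and
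Kamgarpour \cite{jk} treat shared constraints which are convex for each
player, under a constraint qualification designed to make the feasible sets
vary continuously. T\'obi\'as \cite{tob} shows by an example that lower
semicontinuity cannot be deleted from an existence theorem of Banks and
Duggan \cite{ban}. Reulke, Touati and El-Azouzi \cite{reu} change the
solution concept instead. Our question is similar in spirit to Gurvich's
\cite{gur}, who determined the two-person game forms that have a pure
equilibrium for all payoffs.

Our main result concerns $n$ players who randomize independently over
finitely many actions and must avoid certain action profiles with
probability one. The feasible set is then the multiconvex hull of the finite
set $R$ of admissible profiles. If $R$ is connected and is not a product
set, this hull is not convex and its sections are not lower semicontinuous,
so that neither classical theorem applies. We determine exactly the sets $R$
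for which every game with continuous payoffs, quasi-concave in the own
strategy, has an equilibrium. The answer is combinatorial. It cannot be read
from the topology of the hull, since two hulls homeomorphic to a disc can
behave differently. When the condition fails, we construct a game without
equilibrium whose payoffs are concave in the own strategy, and for two
players a bimatrix game.

We then turn to arbitrary compact multiconvex constraints. We find the
dimensions in which all of them guarantee an equilibrium: there must be two
players, one of whom chooses a real number. Finally, we show that our
classification has no effective extension to biconvex sets in general. Linear
constraints alone are covered by Rosen's theorem, and forbidden profiles
alone by ours. When linear equations are combined with forbidden pairs of
actions, the question becomes undecidable.

Section 2 fixes the notation and collects the tools. The classification for
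$n$ players is stated and proved in Section 3. Section 4 deals with bimatrix
games, and Section 5 with general biconvex constraints.

\section{Preliminaries and notation}

Let $n\geq 2$, let $X_1,\dots,X_n$ be non-empty compact convex subsets of
Hausdorff topological vector spaces, and put $X=\prod_i X_i$. The subscript
$-j$ means that the coordinate $j$ is omitted. A set $B\subset X$ is
\emph{multiconvex} (\emph{biconvex} if $n=2$) if all its sections
$\{z_j:(z_j,x_{-j})\in B\}$ are convex. If $B$ is compact, these sections
define upper semicontinuous constraint correspondences.

\begin{definition}
A \emph{game} is a family of continuous functions $u_j:X\to\mathbb{R}$ such
that $u_j$ is quasi-concave in $x_j$. An \emph{equilibrium on $B$} is a
point $x\in B$ such that $u_j(z_j,x_{-j})\leq u_j(x)$ for every $j$ and
every $z_j$ with $(z_j,x_{-j})\in B$. The set $B$ has the \emph{equilibrium
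property} if every game has an equilibrium on $B$.
\end{definition}

A product of non-empty compact convex subsets of Euclidean spaces has the
equilibrium property \cite{deb,gli}. We shall use two further known results.

\begin{lemma}[Cellina \cite{cel}]\label{lem:cel}
Let $K$ be a compact metric space, let $D$ be a compact convex subset of a
Euclidean space, and let $M:K\to 2^{D}$ be upper semicontinuous with
non-empty closed convex values. For each $\varepsilon>0$ there is a
continuous map $h:K\to D$ whose graph lies in the
$\varepsilon$-neighbourhood of the graph of $M$.
\end{lemma}

\begin{lemma}[{\v C}adek et al.\ \cite{cad}]\label{lem:cad}
No algorithm decides, given finite simplicial complexes
$\Sigma_0\subset\Sigma$ with $\dim\Sigma\leq 4$ and a simplicial map $f$
from $\Sigma_0$ to a fixed triangulated $2$-sphere, whether $f$ extends
continuously to $\Sigma$.
\end{lemma}

We may take the sphere to be the boundary of a tetrahedron, because
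subdividing and composing $f$ with a fixed simplicial homotopy equivalence
do not affect extendability.

We now describe forbidden profiles. Let $S_1,\dots,S_n$ be finite non-empty
sets of actions. For a finite set $A$, let $\Delta(A)$ be the simplex of
probability distributions on $A$, whose vertices we identify with the
elements of $A$. Let $X_i=\Delta(S_i)$ and $\supp x=\prod_i\supp x_i$. A
\emph{pattern} is a non-empty set $R\subset\prod_i S_i$ of admissible
profiles, and
\[
B(R)=\{x\in X:\supp x\subset R\}.
\]
A point $y\in X_{-j}$ is a \emph{context} of player $j$. It is \emph{pure}
if $\supp y$ is a singleton, and \emph{mixed} otherwise. The section of
$B(R)$ at $y$ is $\Delta(O_j(y))$, where
\[
O_j(y)=\{s\in S_j:\{s\}\times\supp y\subset R\}.
\]
The set $\{y:O_j(y)\subset A\}$ is open for every $A\subset S_j$. By
convexifying one coordinate at a time, we see that $B(R)$ is the smallest
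multiconvex set containing $R$.

We regard $R$ as a graph, in which two profiles are \emph{adjacent} if they
differ in exactly one coordinate.
\begin{itemize}
\item A \emph{$j$-line} is a non-empty set $\{a\in R:a_{-j}=c\}$, and $c$ is
its context.
\item A \emph{box} is a non-empty product set $Y=\prod_iY_i\subset R$. Its
\emph{rank} is the number of indices $i$ with $|Y_i|\geq2$.
\item A \emph{block} is a maximal box of rank at least $2$.
\item A \emph{hole} is an induced cycle of length at least $4$.
\end{itemize}
We use the following elementary facts without comment. Every clique lies in
a line, and two lines with two common profiles coincide. A box with one
profile deleted is connected or empty. If $x$ and $(z_j,x_{-j})$ belong to
$B(R)$, the union of their supports is a box. Consequently, the equilibria
on $B(R)$ are exactly the equilibria on the sets $B(R')$, where $R'$ runs
through the connected components of $R$.

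The next lemma will produce our payoffs. A \emph{menu} of player $j$ is a
finite family of \emph{items} $b_\alpha\in X_j$, each with a continuous
\emph{score} $\varphi_\alpha:X_{-j}\to[0,\infty)$. The item $b_\alpha$ is
\emph{available} at $y$ if $\supp b_\alpha\subset O_j(y)$.

\begin{lemma}\label{lem:menu}
For every menu there is a continuous function $u_j:X\to\mathbb{R}$, concave
in $x_j$, with the following property. If some item available at $y$ has a
positive score, then every maximizer of $u_j(\cdot,y)$ on $\Delta(O_j(y))$
is a convex combination of items which have the highest score among the
available ones.
\end{lemma}

\begin{proof}
Put
\[
u_j(x_j,y)=\max\Big\{\sum_\alpha\mu_\alpha\varphi_\alpha(y):\ \mu\geq0,\
\sum_\alpha\mu_\alpha b_\alpha\leq x_j\Big\},
\]
the inequality being coordinatewise. This function is concave in $x_j$, and
every feasible $\mu$ satisfies $\sum\mu_\alpha\leq1$. Let $\beta$ be the
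least positive coordinate of an item. If $\mu$ is feasible for $x_j$ and
$\|x_j-x_j'\|_\infty\leq\varepsilon$, then
$((\mu_\alpha-\varepsilon/\beta)^{+})_\alpha$ is feasible for $x_j'$. Hence
$u_j$ is continuous. For $x_j\in\Delta(O_j(y))$ only available items can
have $\mu_\alpha>0$, so the maximum of $u_j(\cdot,y)$ on this face is the
highest available score. If that score is positive, attaining it requires
$\sum\mu_\alpha=1$ with all the weight on items of that score. Then
$x_j=\sum\mu_\alpha b_\alpha$.
\end{proof}

\section{Equilibrium existence for games with forbidden profiles}

\begin{definition}
A connected pattern is \emph{tree-like} if
\begin{itemize}
\item[(T1)] two distinct blocks have at most one common profile;
\item[(T2)] every hole is contained in a block.
\end{itemize}
\end{definition}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
For every pattern $R$, the following assertions are equivalent:
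\begin{itemize}
\item[i)] $B(R)$ has the equilibrium property;
\item[ii)] every game in which each $u_j$ is concave in $x_j$ has an
equilibrium on $B(R)$;
\item[iii)] some connected component of $R$ is tree-like.
\end{itemize}
\end{theorem}

\begin{example}
Let $n=3$, let $T=\{0,1\}\times\{0,1\}\times\{0\}$, and put
\[
R=T\cup(\{1,2\}\times\{0\}\times\{0,1\}),\qquad
R'=T\cup(\{0,1\}\times\{0\}\times\{0,1\}).
\]
The set $B(R)$ is a triangle with squares attached along two of its edges,
and $B(R')$ consists of two squares with a common edge. Both are
homeomorphic to a disc. The pattern $R$ is tree-like, while $R'$ violates
(T1). Thus only $B(R)$ has the equilibrium property.
\end{example}

The implication i)$\Rightarrow$ii) is trivial. We prove
iii)$\Rightarrow$i) in Section 3.1 and ii)$\Rightarrow$iii) in Section 3.2.

\subsection{Existence of equilibria on tree-like patterns}

We cut the pattern along a line, in the manner of the decomposition of a
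graph by clique separators \cite{tar}. For $C\subset R$, let $N(C)$ be the
set of profiles of $R\setminus C$ which have a neighbour in $C$, and put
$R_C=C\cup N(C)$.

\begin{lemma}\label{lem:cut}
Let $R$ be tree-like, let $L$ be a line, and let $C$ be a component of
$R\setminus L$. Then:
\begin{itemize}
\item[a)] every box which meets $C$ lies in $R_C$, and $R_C$ is tree-like;
\item[b)] any two distinct profiles of $N(C)$ lie in a block which meets $C$;
\item[c)] $|N(C)\cap N(C')|\leq1$ for every other component $C'$ of
$R\setminus L$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $L$ be an $i$-line with context $c$, and let the box $Y$ meet $C$.
The set $Y\setminus L=Y_i\times(Y_{-i}\setminus\{c\})$ is connected, so it
lies in $C$. Each profile of $Y\cap L$ has a neighbour in it. Thus
$Y\subset R_C$. Every block and every hole of $R_C$ meets $C$, because
$N(C)\subset L$. Therefore the blocks of $R_C$ are blocks of $R$, and the
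connected pattern $R_C$ inherits (T1) and (T2).

b) Join the two profiles by a shortest path whose interior is non-empty and
lies in $C$. Together with the edge between them, it forms an induced cycle.
This cycle is not a triangle, since a triangle would lie in $L$. Now apply
(T2).

c) Otherwise b) gives two blocks with two common profiles, one meeting $C$
and one meeting $C'$. They are distinct by a), contrary to (T1).
\end{proof}

\begin{lemma}\label{lem:line}
If $R$ is tree-like and is not a box, there is a line $L$ such that
$R_C\neq R$ for every component $C$ of $R\setminus L$.
\end{lemma}

\begin{proof}
If $R$ has no block, any line with at least two profiles will do, since
$|N(C)|\leq1$ by Lemma \ref{lem:cut} b). Otherwise let $T$ be a block and
let $D$ be a component of $R\setminus T$. We claim that $N(D)\subset T$ is a
clique.

Suppose not, and take a shortest path $v_1,\dots,v_r$ in $D$ whose
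neighbours in $T$ do not form a clique. A profile $v\notin T$ has a
coordinate $k$ outside $T_k$, and all its neighbours in $T$ lie on the
$k$-line through $v$. Hence $r\geq2$. Let $K_1$ and $K_2$ be the sets of
neighbours in $T$ of $\{v_1,\dots,v_{r-1}\}$ and of $\{v_2,\dots,v_r\}$.
Both are cliques and their union is not, so $|K_1\cap K_2|\leq1$, and there
are non-adjacent profiles in $K_1\setminus K_2$ and $K_2\setminus K_1$. On
the path, the profiles of $K_1\setminus K_2$ are adjacent only to $v_1$, and
those of $K_2\setminus K_1$ only to $v_r$. By minimality, the path is
induced.

The set $T\setminus(K_1\cap K_2)$ is connected. A shortest path in it from
$K_1\setminus K_2$ to $K_2\setminus K_1$ forms a hole together with
$v_1,\dots,v_r$. By (T2) this hole lies in a block. That block contains
$v_1\notin T$ and two profiles of $T$, contrary to (T1). The claim is proved.

Let $L$ be a line containing $N(D)$, and suppose that $R_C=R$ for some
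component $C$. Then $C=R\setminus L$ and $N(C)=L$. If $D\not\subset L$, a
path in $C$ from $D\setminus L$ to $T\setminus L$ must meet $N(D)\subset L$,
which is absurd. If $D\subset L$, all neighbours of profiles of $D$ lie in
$L$, which contradicts $D\subset N(C)$.
\end{proof}

\begin{proof}[Proof of iii)$\Rightarrow$i)]
We may assume that $R$ itself is tree-like. Fix a game and argue by
induction on $|R|$. If $R$ is a box, $B(R)$ is a product of simplices and we
are done. Otherwise take $L$ as in Lemma \ref{lem:line}, say an $i$-line. We
identify $\Delta(L)$ with the set of points of $X$ supported in $L$.

For each component $C$ of $R\setminus L$, the induction hypothesis gives an
equilibrium $x^C$ on $B(R_C)$. If $\supp x^C$ meets $C$, every deviation
from $x^C$ in $B(R)$ stays in $B(R_C)$ by Lemma \ref{lem:cut} a), so $x^C$
is an equilibrium on $B(R)$. We may therefore assume that every $x^C$ lies
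in $\Delta(N(C))$. It then maximizes $u_i$ on that simplex.

Let $M$ be the set of maximizers of $u_i$ on $\Delta(L)$, and let $x\in M$.
Player $i$ has no profitable deviation from $x$. A deviation of another
player gives a box which meets some component $C$. It takes place in
$B(R_C)$, and $\supp x\subset N(C)$. It is thus enough to find $x\in M$ such
that
\begin{equation}\label{eq:glue}
x=x^C\quad\text{for every component $C$ with }\supp x\subset N(C).
\end{equation}
Since $M$ is convex, it has a point whose support $A$ contains the supports
of all its points. If no $N(C)$ contains $A$, that point satisfies
\eqref{eq:glue}. Otherwise let $A\subset N(C)$ and take $x=x^C$. Then
$x\in M$, because $M\subset\Delta(N(C))$. Suppose that
$\supp x\subset N(C')$ with $C'\neq C$. Then $\Delta(N(C'))$ meets $M$, so
$x^{C'}\in M$ too. Both $x$ and $x^{C'}$ are supported in $A\cap N(C')$,
which is a singleton by Lemma \ref{lem:cut} c). Hence $x^{C'}=x$, and
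\eqref{eq:glue} holds.
\end{proof}

\subsection{Construction of games without equilibrium}

The idea is the following. As a rule, each player will wish to use all the
actions open to him, which confines the equilibria to the interiors of the
maximal boxes. We make exceptions to this rule which drive the play on each
line $L$ to a target $\tau(L)$, and the play on each block $T$ to a smaller
box $F^T$, from which somebody leaves. The next lemma chooses these sets. A
\emph{side} of a block $T$ is a line $L$ with $|L\cap T|\geq2$.

\begin{lemma}\label{lem:targets}
Suppose that no component of $R$ is tree-like. Then one can choose a
non-empty set $\tau(L)\subset L$ for each line $L$, and a box
$F^T\subsetneq T$ for each block $T$, such that:
\begin{itemize}
\item[(P1)] every $a\in R$ lies on a line $L$ with $\tau(L)\neq\{a\}$;
\item[(P2)] if $|\tau(L)|\geq2$, then $\tau(L)$ lies in two distinct blocks,
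or in a block $T$ with $F^T\not\subset\tau(L)$;
\item[(P3)] if $a\in T$ and $\tau(L)=\{a\}$ for every side $L$ of $T$
through $a$, then $F^T=\{a\}$;
\item[(P4)] no box $Y$ with $F^T\subsetneq Y\subset T$ lies in a block other
than $T$;
\item[(P5)] if $F^T$ has rank at least $2$, it lies in a block other than
$T$; otherwise $T$ shares no box of rank at least $2$ with another block;
\item[(P6)] if $F^T$ lies in a side $L$ of $T$, then either $\tau(L)=F^T$,
or $F^T=L\cap T$ and $\tau(L)\not\subset T$.
\end{itemize}
\end{lemma}

\begin{proof}
We treat each component separately, so assume that $R$ is connected. Call a
line \emph{double} if two of its profiles lie together in two distinct
blocks. For a double line $L$, let $\tau(L)$ be a subset of $L$ of largest
size that lies in two distinct blocks.

Once all targets are given, an \emph{exit} of a block $T$ is a side $L$
which is double or satisfies $\tau(L)\not\subset T$. A \emph{sink} of $T$ is
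a profile $a$ as in the hypothesis of (P3). We first give singleton targets
to the lines which are not double, so that (P1) holds and every block has an
exit or a sink.

Suppose that (T1) fails. The intersection of two blocks is a box, so there
is a double line. Order $R$ so that the first profile lies on a double line
and each later profile is adjacent to an earlier one. Let the target of a
line which is not double be its earliest profile. Then (P1) holds. If a
block has no exit, its earliest profile is a sink.

Suppose that (T1) holds. Then no line is double, and some hole $H$ lies in
no block. Orient $H$ cyclically. Order $R$ so that the profiles of $H$ come
first and each later profile is adjacent to an earlier one. A line contains
at most two profiles of $H$, and if it contains two, they are consecutive.
In that case let its target be the one which is the successor of the other.
Let the target of any other line be its earliest profile. Again (P1) holds.
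If a block $T$ has no exit and is disjoint from $H$, its earliest profile is
a sink. If $T$ meets $H$, choose $a\in H\cap T$ whose successor $a'$ is not
in $T$. Every line through $a$ has the target $\{a\}$, except the line
through $a$ and $a'$. Either this line is an exit of $T$, or it is not a
side and $a$ is a sink.

Next we remove superfluous sinks. Suppose that $T$ has a sink $a$, and also
an exit or a second sink. Choose a side $L$ of $T$ through $a$ and replace
$\tau(L)=\{a\}$ by $L\cap T$. The block $T$ keeps its exit or its second
sink. Since $L$ is not double, it becomes an exit of every other block of
which it is a side. The remaining blocks are unaffected, and (P1) persists.
Each such step lowers the number of singleton targets. In the end every
block has either one sink and no exit, or an exit and no sink.

We now define $F^T$.
\begin{itemize}
\item If $T$ has a sink $a$, put $F^T=\{a\}$. Here $T$ has no double side,
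so it shares at most one profile with any other block.
\item If $T$ shares a box of rank at least $2$ with another block, let $F^T$
be a maximal box of this kind.
\item Otherwise choose an exit $L$ of $T$. Put $F^T=\tau(L)$ if
$\tau(L)\subset T$, in which case $L$ is double, and $F^T=L\cap T$ if not.
\end{itemize}
Properties (P3), (P5) and (P6) are immediate, and so is (P4) in the first
two cases. In the third case a box $Y$ violating (P4) has rank $1$, so it
lies in $L\cap T$. Then $F^T=\tau(L)$, and $Y$ contradicts the choice of
$\tau(L)$.

Property (P2) is clear for double lines. Any other line with
$|\tau(L)|\geq2$ has $\tau(L)=L\cap T$ for some block $T$. Such a line is
not an exit of $T$ and contains no sink of $T$. Hence $F^T\not\subset L$.
\end{proof}

\begin{proof}[Proof of ii)$\Rightarrow$iii)]
Suppose that no component is tree-like, and apply Lemma \ref{lem:targets}.

\smallskip
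\emph{Step 1. Auxiliary sets.} A \emph{label} is a block or the symbol $0$.
For each player $j$, each non-empty $A\subset S_j$ and each label $\lambda$,
choose $s_A^\lambda\in X_j$ with support $A$. If $|A|\geq2$, choose
different points for different labels. Let $P_A$ be the convex hull of the
points $s_A^\lambda$. All its elements have support $A$.

For a block $T$, let $t^T\in X$ have the coordinates $t^T_j=s^T_{F^T_j}$.
Say that $j$ \emph{retreats in $T$} if $F^T_j\neq T_j$. Put
$Q^T=\prod_jQ^T_j$, where
\[
Q_j^T=\begin{cases}\co(\{t_j^T\}\cup P_{T_j})&\text{if $j$ retreats in $T$},\\
\{t_j^T\}&\text{otherwise},\end{cases}
\]
and put
\[
V_j^T=\{y\in X_{-j}:F^T_{-j}\subsetneq T_{-j}\cap\supp y\}.
\]
Every point of $Q_j^T$ other than $t^T_j$ has support $T_j\neq F^T_j$. The
set $V^T_j$ is open and consists of mixed contexts. We record three facts.

\smallskip
(F1) \emph{If $Y$ is a box of rank at least $2$ and $F^T\subsetneq Y\cap T$,
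then $Y\subset T$, and no other block contains $Y$.} Indeed, $Y$ lies in
some block, and (P4) applies to $Y\cap T$.

\smallskip
(F2) \emph{If $y\in Q^T_{-j}$ and $y\neq t^T_{-j}$, then $y\in V^T_j$ and
$O_j(y)=T_j$.} Clearly $y\in V_j^T$ and $O_j(y)\supset T_j$. If the
inclusion were strict, the box $O_j(y)\times\supp y$ would contradict (F1).

\smallskip
(F3) \emph{Let $T\neq T'$, let $y\in Q^T_{-j}\cap Q^{T'}_{-j}$ be mixed, and
let $j$ retreat in $T'$. Then $y=t^T_{-j}\neq t^{T'}_{-j}$. In particular,
$j$ does not retreat in $T$ as well.} Indeed, if $y\neq t^T_{-j}$, then
$T'_j\subset O_j(y)=T_j$. The box $T'_j\times\supp y$ then lies in
$T\cap T'$ and strictly contains $F^{T'}$, contrary to (P4). Also, a mixed
context cannot equal both $t^T_{-j}$ and $t^{T'}_{-j}$, because the labels
differ. The last assertion follows by exchanging $T$ and $T'$.

\smallskip
\emph{Step 2. The menus.} Fix $\delta>0$ and a player $j$. For a non-empty
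$A\subset S_j$, put
\[
U_A=\{y\text{ mixed}:O_j(y)\subset A\}\setminus
\bigcup\{Q^T_{-j}:j\text{ retreats in }T,\ T_j=A\}.
\]
Let $U'_A$ be the set of contexts at distance less than $\delta$ from the
context of some $j$-line $L$ with $\tau(L)_j=A$. Both sets are open. Recall
that every open subset of $X_{-j}$ is the set where some continuous
non-negative function is positive. The menu of player $j$ has two kinds of
items.
\begin{itemize}
\item The \emph{ordinary items} are the points $s_A^\lambda$, with the scores
$\varphi_A\cdot(1+w_A^\lambda)$. Here $\varphi_A\geq0$ is positive exactly
on $U_A\cup U'_A$. If $\lambda=T$ is a block and $A=F^T_j$, then
$w^\lambda_A\geq0$ is positive exactly on $V^T_j$. Otherwise
$w^\lambda_A=0$.
\item For each block $T$ in which $j$ retreats there is a \emph{special
item}, a further copy of $t_j^T$. If $t^T_{-j}$ is mixed, its score is
positive exactly on
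\[
\{y:\dist(y,Q^T_{-j})<\delta,\ O_j(y)\subset T_j\}.
\]
If $t^T_{-j}$ is pure, its score is positive exactly on the intersection of
this set with $V_j^T$.
\end{itemize}
Whenever $O_j(y)\neq\emptyset$, some available item has a positive score. If
$y$ is pure, the target of its line provides one. If $y$ is mixed, then
either $y\in U_{O_j(y)}$, or $y\in Q^T_{-j}$ for a block $T$ in which $j$
retreats and $T_j=O_j(y)$. In the latter case the special item of $T$
serves, by (F2).

Let $u_1,\dots,u_n$ be given by Lemma \ref{lem:menu}. We show that, for
small $\delta$, this game has no equilibrium on $B(R)$.

\smallskip
\emph{Step 3. Passing to a limit.} Suppose that there are equilibria
$x=x(\delta)$ along a sequence $\delta\to0$. Write each $x_j$ as a convex
combination, with positive weights, of available items of highest score, and
say that $j$ \emph{uses} these items. A used ordinary item $s_A^\lambda$ is
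called a \emph{full item} if $x_{-j}\in U_A$, and a \emph{line item}
otherwise.

After passing to a subsequence, $x\to x^*$, and the box $Y=\supp x$, the
sets $O_j=O_j(x_{-j})$, the used items and their kinds do not depend on
$\delta$. Note that $\supp x^*\subset Y$. The following statements hold.
\begin{itemize}
\item[(a)] A full item used by $j$ has support $Y_j=O_j$.
\item[(b)] If $j$ uses a line item, then $x^*_{-j}$ is the pure context of a
$j$-line $L$, and the item has support $\tau(L)_j$.
\item[(c)] If $j$ uses the special item of $T$, then $x^*_{-j}\in Q^T_{-j}$,
$F^T\subset Y$ and $O_j\subset T_j$. If moreover $x^*_{-j}$ is pure, then
$x_{-j}\in V_j^T$, and $F^T$ is the target of the $j$-line with context
$x^*_{-j}$.
\item[(d)] If $Y$ has rank at least $2$ and $x_{-j}\in V^T_j$, then every
ordinary item with support $F^T_j$ used by $j$ equals $t^T_j$.
\end{itemize}
Statements (a), (b) and the first part of (c) follow from the definitions.
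In the second part of (c) we have $x^*_{-j}=t^T_{-j}$ by (F2), and we apply
(P6), recalling that $j$ retreats in $T$. In (d), the used item scores at
least as much as the ordinary item $t^T_j$. Hence its label is a block $T'$
with $F^{T'}_j=F^T_j\subset Y_j$ and $x_{-j}\in V^{T'}_j$. Now (F1) applies
to both blocks and gives $T'=T$.

\smallskip
\emph{Step 4. If $Y$ has rank at least $2$, there is no block $T$ with
$F^T\subsetneq Y\subset T$ and $x^*\in Q^T$.} Suppose that $T$ is such a
block. By (F1), no other block contains $Y$. If $|T_k|=1$, then $x_k=t^T_k$.
We examine the items used by a player $k$ with $|T_k|\geq2$.

Suppose that $k$ uses the special item of a block $T'\neq T$. Then
$Y\cap T'=F^{T'}$ by (c) and (F1), so neither $x_{-k}$ nor $x^*_{-k}$ lies
in $V_k^{T'}$. By (c) and (F2), $x^*_{-k}$ is mixed and equals
$t^{T'}_{-k}$. Since $x^*_{-k}\in Q^T_{-k}$, this contradicts (F3).

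Suppose that $k$ uses a line item, belonging to the line $L$. By (b) and
(F2), $x^*_{-k}=t^T_{-k}$ is pure, so $L$ is a side of $T$ containing $F^T$.
We have $\tau(L)\subset T$, since the item is supported in $Y_k$. Thus
$\tau(L)=F^T$ by (P6). The context $x_{-k}$ is mixed, so it lies in $V^T_k$.
By (d) the item is $t^T_k$.

Suppose that $k$ uses a full item. Since $Y_k\subset T_k\subset O_k$, its
support is $T_k$. If $k$ does not retreat in $T$, then $Y_k=F^T_k$. Hence
$x_{-k}\in V^T_k$, and by (d) the item is $t^T_k$.

It follows that $x\in Q^T$. But then $x_{-k}\notin U_{T_k}$ for every
retreating player $k$, so these players use no full item. Thus $x=t^T$ and
$Y=F^T$, a contradiction.

\smallskip
\emph{Step 5. Conclusion.} We distinguish four cases.

\smallskip
\emph{Case 1: $Y=\{a\}$.} All contexts are pure, so only line items are
used. By (b), every line through $a$ has the target $\{a\}$. This
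contradicts (P1).

\smallskip
\emph{Case 2: $Y$ has rank $1$.} Let $Y$ lie in the $i$-line $L$. Player $i$
uses only line items, so $Y=\tau(L)=\supp x^*$. Let $T$ be any block
containing $Y$, and choose $j\neq i$ with $|T_j|\geq2$. By (a) and (b),
player $j$ uses the special item of a block $T'$. By (c), $F^{T'}\subset Y$,
and the box $T_j\times Y_{-j}$, of rank $2$, lies in $T\cap T'$. So $T'=T$
by (P5).

Thus every block $T\supset Y$ satisfies $F^T\subset Y$ and
$x^*_i\in Q^T_i$. By (P2) there are two distinct such blocks $T$ and $T''$,
and $F^T=F^{T''}=Y$ by (P4). Since $x_i^*$ has support $Y_i$, we obtain
$t^T_i=x^*_i=t^{T''}_i$. This is impossible, because $|Y_i|\geq2$.

\smallskip
\emph{Case 3: $Y$ has rank at least $2$, and some player $j$ with $x^*_{-j}$
mixed uses the special item of a block $T$.} By (b), (c) and (F3), every
other item used by $j$ is full. If $Y\cap T\neq F^T$, then $Y\subset T$ by
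(F1). In that event $O_j=T_j$ and $x^*\in Q^T$, which Step 4 excludes. Hence
$Y\cap T=F^T$. Using $Y_j\subset O_j\subset T_j$, (F2) and (a), we get
\begin{equation}\label{eq:case3}
Y_j=F^T_j,\qquad x^*_{-j}=t^T_{-j},\qquad\supp x^*=F^T.
\end{equation}

We claim that there is a player $k$ such that $O_k\not\subset T_k$ and
$x^*_{-k}$ is mixed. The rank of $F^T$ is positive, since $x^*_{-j}$ is
mixed. If it is $1$, choose $k$ with $|F^T_k|=1$ and $|Y_k|\geq2$. Then
$Y_k\not\subset T_k$. If it is at least $2$, all the contexts $x^*_{-k}$ are
mixed. Moreover $Y$ lies in a block $T''\neq T$: by (P5) if $Y=F^T$, and
because $Y\not\subset T$ otherwise. Choose $k$ with $T''_k\not\subset T_k$.
This proves the claim.

The support $F^T_k$ of $x^*_k$ differs from $O_k$. By (a) and (b), player
$k$ therefore uses the special item of a block $T'$, and $T'\neq T$ by (c).
We apply \eqref{eq:case3} to $k$ and $T'$. It gives
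$x^*_{-k}=t^{T'}_{-k}$ and $Y_k=F^{T'}_k=F^T_k\neq O_k$. So $k$ uses no full
item, and $x^*=t^{T'}$. The mixed context $x^*_{-j}$ now equals both
$t^T_{-j}$ and $t^{T'}_{-j}$, which is impossible.

\smallskip
\emph{Case 4: $Y$ has rank at least $2$, and Case 3 does not occur.} Every
player $j$ with $x^*_{-j}$ mixed then uses only full items, so that
$\supp x^*_j=Y_j=O_j$. In particular $\supp x^*$ cannot have rank $1$, for
then $Y$ would have rank $1$.

If $\supp x^*$ has rank at least $2$, then $Y_j=O_j$ for all $j$, so $Y$ is
a block $T$. By (d), $x_k=t^T_k$ for the players who do not retreat in $T$,
while $x_k\in P_{T_k}$ for the others. So $x^*\in Q^T$, contrary to Step 4.

Finally, let $x^*$ be a profile $a$, and let $T$ be a block containing $Y$.
Consider $j$ with $|T_j|\geq2$. Since $x_j$ tends to the vertex $a_j$, this
vertex is one of the items used by $j$. It is not a full item, because
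$|O_j|\geq2$. By (b) or (c), the $j$-line through $a$ has the target
$\{a\}$. So $F^T=\{a\}$ by (P3), and $x^*=t^T\in Q^T$, contrary to Step 4.

All four cases are impossible, and Theorem \ref{thm:main} is proved.
\end{proof}

\begin{remark}
Condition iii) can be tested in polynomial time when $R$ is given as a list.
Call a box of rank $2$ with four profiles a square, and extend each square
greedily to a block. Any two squares of a block are linked by a chain of
squares in which consecutive ones share an edge. Hence, if the blocks found
satisfy (T1), they are all the blocks. Given (T1), a hole lies in a block as
soon as every three consecutive profiles of it do. So (T2) fails exactly
when there is an induced path $a,b,c$, contained in no block, whose ends
remain connected after deleting $b$ and all its other neighbours.
\end{remark}

\section{Bimatrix games with forbidden cells}

For $n=2$, a pattern $R$ is the edge set of a bipartite graph $G(R)$, whose
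vertices are the rows and columns that occur in $R$. The holes of $R$ are
the edge sets of the cycles of $G(R)$. We call a cycle \emph{complete} if
each of its rows is adjacent to each of its columns. A \emph{bimatrix game}
is a game with bilinear payoffs.

\begin{example}\label{ex:two}
a) Let $G(R)$ be a cycle with rows $r_m$ and columns $c_m$, where
$m\in\mathbb{Z}/\ell$ and $\ell\geq3$. Assign the payoffs $(0,1)$ to the
cells $(r_m,c_m)$ and $(1,0)$ to the cells $(r_{m+1},c_m)$. The biconvex
hull $B(R)$ is a closed polygon. Along each of its edges the player who
moves strictly prefers the forward end, so there is no equilibrium.

b) Consider the bimatrix
\[
\begin{pmatrix}(1,1)&(0,0)&(0,2)\\(0,0)&(1,1)&(1,0)\\(0,1)&(2,0)&\ast\end{pmatrix}.
\]
The cell in row $3$ and column $3$ is forbidden, and the cell in row $2$ and
column $1$ may be forbidden too. Suppose that $(p,q)$ is an equilibrium.

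If $q_3=0$, rows $1$ and $3$ are feasible and $q_2<\max(q_1,2q_2)$, so
$p_2=0$. If also $p_3=0$, the second player moves to column $3$. If $p_3>0$,
he plays column $1$, and then row $3$ is not optimal.

If $q_3>0$, then $p_3=0$. Columns $2$ and $3$ are feasible and
$p_1<\max(p_2,2p_1)$, so $q_1=0$. The first player then plays row $2$, and
column $3$ is not optimal. So there is no equilibrium.
\end{example}

\begin{lemma}\label{lem:add}
Let a bimatrix game have no equilibrium on $B(R)$. Add a row which is
admissible with some of the columns of $G(R)$. In the new cells, give the
first player less than all his previous payoffs, and give the second player
pairwise distinct payoffs. Then the enlarged game has no equilibrium. The
same holds with the players exchanged.
\end{lemma}

\begin{proof}
An equilibrium which does not use the new row is an equilibrium of the old
game. If it uses the new row, no old row is feasible, so the first player's
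strategy is pure. The best reply to it is a single column. That column is
admissible with an old row, a contradiction.
\end{proof}

\begin{theorem}\label{thm:bim}
For a pattern $R$ with $n=2$, the following assertions are equivalent:
\begin{itemize}
\item[i)] $B(R)$ has the equilibrium property;
\item[ii)] every bimatrix game has an equilibrium on $B(R)$;
\item[iii)] in some component of $G(R)$, every cycle is complete.
\end{itemize}
\end{theorem}

\begin{proof}
Condition iii) says that a component satisfies (T2). To deduce i) from
Theorem \ref{thm:main}, we check that (T2) implies (T1). Let two distinct
blocks $T,T'$ have two common cells, say with $|T_1\cap T_1'|\geq2$. By
maximality, $(T_1\cup T'_1)\times(T_2\cup T'_2)$ contains a forbidden cell
$(r,c)$. We may assume that $r\in T_1\setminus T_1'$ and
$c\in T'_2\setminus T_2$. Take $r$ and two rows of $T_1\cap T'_1$, together
with $c$ and two columns of $T_2$. Of these nine cells only $(r,c)$ is
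forbidden, so they contain a cycle of length $6$ which is not complete.

Clearly i) implies ii). Suppose that iii) fails, and take in each component
a shortest cycle which is not complete. Assume that it has a chord
$(r_0,c_0)$. The chord splits it into two shorter cycles, which are
complete. So a forbidden cell $(r,c)$ has $r\neq r_0$ on one of them and
$c\neq c_0$ on the other. Choose a column $c'\neq c_0$ on the first and a
row $r'\neq r_0$ on the second. Then $r,c_0,r',c,r_0,c'$ is a cycle of
length $6$ which is not complete.

Our cycle therefore has no chord, or it has length $6$ and one or two
chords. In both cases its rows and columns induce one of the patterns of
Example \ref{ex:two}. We add the other vertices of the component one at a
time, each adjacent to an earlier one, by Lemma \ref{lem:add}. Doing so in
every component gives a bimatrix game without equilibrium.
\end{proof}

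\begin{remark}
For $n\geq3$ the payoffs constructed in Section 3.2 are concave in the own
strategy, but they are not multilinear. We do not know whether condition
iii) of Theorem \ref{thm:main} remains necessary for $n\geq 3$ when only
multilinear payoffs are allowed.
\end{remark}

\section{Games with general biconvex constraints}

\subsection{The case of a one-dimensional strategy set}

\begin{theorem}\label{thm:scalar}
Let $n=2$ and $X_2\subset\mathbb{R}$. Then every non-empty compact biconvex
set $B\subset X_1\times X_2$ has the equilibrium property.
\end{theorem}

\begin{proof}
Suppose that a game has no equilibrium on $B$. Let $P^+$ be the set of all
$(x,t)\in X$ such that $u_2(x,s)>u_2(x,t)$ for some $s>t$ in $X_2$. Define
$P^-$ in the same way with $s<t$. These sets are open, and they are disjoint
by quasi-concavity.

Let $I$ be the projection of $B$ to $X_2$. For $t\in I$, let $M(t)$ be the
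non-empty convex set of feasible best replies of player $1$. The connected
set $M(t)\times\{t\}$ lies in $P^+\cup P^-$, hence in one of the two. This
divides $I$ into disjoint sets $I^+$ and $I^-$.

Let $t\in I^+$ and $x\in M(t)$. Player $2$ has a profitable feasible
deviation $s$, and necessarily $s>t$. Thus $\{x\}\times[t,s]\subset B$.
Suppose that $t_m\downarrow t$ with $t_m\in I^-$. Choose $x_m\in M(t_m)$ and
a cluster point $x^*$ of $(x_m)$. For large $m$ we have
$u_1(x_m,t_m)\geq u_1(x,t_m)$, so $x^*\in M(t)$. Then $(x^*,t)$ lies in the
open set $P^+$, although all $(x_m,t_m)$ lie in $P^-$. This contradiction
shows that $[t,t+\varepsilon)\subset I^+$ for some $\varepsilon>0$.

Symmetrically, each $t\in I^-$ has $(t-\varepsilon,t]\subset I^-$ for some
$\varepsilon>0$. Hence $\min I\in I^+$, and the point $\sup I^+$ of $I$ can
belong to neither set.
\end{proof}

\begin{corollary}
Let $n\geq2$, and let each $X_i$ have finite positive dimension. All
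non-empty compact multiconvex subsets of $X$ have the equilibrium property
if and only if $n=2$ and one of $X_1,X_2$ has dimension $1$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:scalar} gives the sufficiency. If $n=2$ and both dimensions
are at least $2$, place Example \ref{ex:two} b) on two triangles. If
$n\geq3$, let three players move on segments and confine the others to
points. Take $R=\{0,1\}^3\setminus\{000,111\}$, and pay player $i\in
\mathbb{Z}/3$ the probability that his action differs from that of player
$i+1$. This is a version of Jordan's game \cite{jor}. In $B(R)$ at most one
player randomizes, and he is not indifferent. At a pure profile one player
agrees with his successor, and he is free to switch. In both examples the
payoffs are multi-affine, so they extend to $X$.
\end{proof}

\subsection{Undecidability of the equilibrium property}

Our last result rests on Lemma \ref{lem:cad}. Franek and Kr\v{c}\'al
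\cite{fra} used the same source of undecidability for the robust solvability
of systems of equations.

\begin{theorem}\label{thm:und}
No algorithm decides whether a given non-empty compact biconvex set
$B\subset X_1\times X_2$ has the equilibrium property. This holds for each
of the following classes of inputs:
\begin{itemize}
\item[i)] $X_1$ and $X_2$ are products of standard simplices, and $B$ is
defined by equations of the forms $x_\alpha=y_\beta$ and
$x_\alpha y_\beta=0$ in the coordinates of $x\in X_1$ and $y\in X_2$;
\item[ii)] $X_1\subset\mathbb{R}^{17}$ and $X_2\subset\mathbb{R}^{18}$ are
rational polytopes, and $B$ is a finite union of rational polytopes.
\end{itemize}
Both statements remain true if one considers only polynomial payoffs which
are affine in the own strategy.
\end{theorem}

\begin{proof}
Let $D=\Delta(\{1,2,3,4\})$, and let $\Sigma_0\subset\Sigma$ and
$f:\Sigma_0\to\partial D$ be as in Lemma \ref{lem:cad}. Identify
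$\Sigma_0\times\{0\}$ with $\Sigma_0$ and put
\[
K=\Sigma\cup(\Sigma_0\times[0,1]),\qquad
K_j=\Sigma\cup(\{a\in\Sigma_0:f(a)_j=0\}\times[0,1])
\]
for $1\leq j\leq4$. Triangulate $K$ with the $K_j$ as subcomplexes, and pass
to the barycentric subdivision. Let $V$ be its vertex set, and realize $K$
in $\Delta(V)$. A point of $\Delta(V)$ then lies in $K$ if and only if the
vertices in its support are pairwise adjacent. A point of $K$ lies in $K_j$
if and only if all these vertices belong to $K_j$.

\smallskip
\emph{An auxiliary game.} Start from Example \ref{ex:two} a), with rows
$r_1,r_2,r_3$ and columns $c_1,c_2,c_3$. Using Lemma \ref{lem:add}, add four
columns $e_1,\dots,e_4$ adjacent to $r_1$, then a row $r_0$ adjacent to
$e_1,\dots,e_4$, and then a column $c_0$ adjacent to $r_0$. Let $R$ be the
resulting pattern and let $v_1,v_2$ be the payoffs. If some, but not all, of
the columns $e_j$ are deleted, the remaining game still arises from Lemma
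\ref{lem:add}. So it still has no equilibrium.

\smallskip
\emph{The constraint.} Player $1$ chooses $(k,w,p)$ and player $2$ chooses
$(k',q)$. Here $k,k'\in\Delta(V)$, $w\in D$, and $p,q$ are mixed strategies
of the auxiliary game. Let $B$ be defined by
\begin{equation}\label{eq:B}
\begin{gathered}
k=k'\in K,\qquad (p,q)\in B(R),\\
q(e_j)>0\ \Longrightarrow\ j\in J(k,w)\quad(1\leq j\leq4),
\end{gathered}
\end{equation}
where $J(k,w)=\{j:k\in K_j,\ w_j=0\}$. By the above description of $K$ and
$K_j$, these conditions can be written as in i). In particular $B$ is
compact and biconvex. We claim that $B$ fails to have the equilibrium
property if and only if $f$ extends to $\Sigma$.

\smallskip
\emph{Suppose that $f$ extends.} Extend it further to $F:K\to\partial D$ by
$F(a,t)=f(a)$. Every $k\in K$ then has an index $j$ with $k\in K_j$ and
$F(k)_j=0$. Choose a polynomial map $g$ with $\|g-F\|_\infty<1/8$ on $K$,
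and put
\[
u_1=\langle g(k'),w\rangle+v_1(p,q),\qquad u_2=v_2(p,q).
\]
These payoffs are polynomial and affine in the own strategy.

At an equilibrium, $J(k,w)$ would be non-empty. This is clear if some
$q(e_j)$ is positive. Otherwise $w$ maximizes $\langle g(k),\cdot\rangle$ on
$D$. For the index $j$ above we have $g(k)_j<1/8<\max_l g(k)_l$, so $w_j=0$
and $j\in J(k,w)$. But $(p,q)$ would be an equilibrium of the auxiliary game
with the columns $e_j$, $j\notin J(k,w)$, deleted. Hence there is no
equilibrium on $B$.

\smallskip
\emph{Suppose that some game has no equilibrium on $B$.} If player $2$
chooses $(k,c_0)$ with $k\in K$, the feasible set of player $1$ is
$\{k\}\times D\times\{r_0\}$. Let $M(k)\subset D$ be the set of his optimal
$w$. The correspondence $M$ is upper semicontinuous with non-empty closed
convex values. For $w\in M(k)$, player $2$ must have a feasible deviation,
and so $J(k,w)\neq\emptyset$.

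Take $h:K\to D$ from Lemma \ref{lem:cel}, with $\varepsilon<1/4$. For every
$k\in K$ there is $j$ with $h(k)_j<\varepsilon$ and
$\dist(k,K_j)<\varepsilon$. Thus $h$ avoids the barycentre $b$ of $D$. Let
$k=(a,1)$. The set $\Sigma_0\times\{1\}$ has positive distance from
$\Sigma$, and $f$ is uniformly continuous. So, if $\varepsilon$ is small
enough, the same $j$ also satisfies $f(a)_j<1/4$. The segment from $h(a,1)$
to $f(a)$ then avoids $b$.

Let $\rho:D\setminus\{b\}\to\partial D$ be the radial retraction. Following
first the cylinder and then these segments, we see that the restriction of
$\rho\circ h$ to $\Sigma_0$ is homotopic to $f$. That restriction extends to
$\Sigma$. By the homotopy extension property, so does $f$.

\smallskip
The claim and Lemma \ref{lem:cad} prove i). For ii), embed the complex $K$,
of dimension at most $5$, linearly in $\mathbb{R}^{11}$ by placing its
vertices at rational points of the moment curve. Let $k$ and $k'$ range over
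a rational cube containing it, and define $B$ by \eqref{eq:B} again. The
strategy sets have dimensions $11+3+3$ and $11+7$. The set $B$ is a finite
union of rational polytopes, and it is biconvex because the strategy of
either player fixes $k$. The proof of the claim is unchanged. The last
assertion holds because the game constructed when $f$ extends has payoffs of
the stated form.
\end{proof}

\begin{remark}
Theorem \ref{thm:und} concerns shared constraints which are upper
semicontinuous and have compact convex sections. It shows that no
algorithmically checkable weakening of the continuity assumption of
\cite{deb}, or of the convexity assumption of \cite{ros}, can be both
necessary and sufficient for the equilibrium property in this class.
\end{remark}

\end{document}
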